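\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\targ}{\mathrm{target}}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\amax}{\alpha_{\max}}
\newcommand{\abar}{\bar\alpha}
\newcommand{\wh}{\widehat}

\title{A Short Proof of Representational Transfer in Low-Rank MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

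\begin{document}
\maketitle

\begin{abstract}
\citet{agarwal2023} proved that features pre-trained with generative access to low-rank
source tasks support online learning in any target task in their point-wise linear span,
with nearly the regret of known features. We give a short, self-contained proof of this
guarantee under the same assumptions. Much of the original argument goes into finding
exploratory policies in the source tasks. We show that this stage can be deleted: the
maximum likelihood model fitted at one step, evaluated at $d$ state-action pairs, already
generates an exploratory distribution for the next step. A pointwise domination inequality
then bounds the target model error in mean square, after which the usual analysis of
LSVI-UCB needs only one additional concentration bound, a scalar one. The regret is
unchanged and the source sample complexity is smaller.
\end{abstract}

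\section{Introduction}

An agent that has learned good features in earlier tasks should be able to treat a new task
as a linear problem. \citet{agarwal2023} made this precise for low-rank MDPs with rank $d$,
horizon $H$ and $A$ actions. In their setting the agent has simulators of $K$ source tasks
and finite function classes $\Phi,\Upsilon$, and it is then deployed for $T$ episodes in a
target task. Their main theorem (Theorem~3.1 there) gives, with probability $1-\delta$,
\begin{align}
\text{target regret}\quad
 &\widetilde O\big(\abar H^2d^{1.5}\sqrt{T\log(1/\delta)}\big),\label{eq:old-regret}\\
\text{queries per source task}\quad
 &\widetilde O\big(A^4\amax^3d^5H^7K^2T\psi^{-2}(\log(|\Phi|/\delta)+K\log|\Upsilon|)\big).
 \label{eq:old-samples}
\end{align}
Here $\abar$ and $\amax$ measure task relatedness, and $\psi$ measures reachability.

The proof analyzes three reinforcement learning procedures in sequence. A reward-free form of
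Rep-UCB \citep{uehara2022} learns a model of each source task. LSVI-UCB \citep{jin2020} is
run inside that model to find an exploratory policy. Together these form the subroutine EPS.
The algorithm \textsc{RepTransfer} then uses the policies to collect data, fits the features,
and runs LSVI-UCB in the target. Since the policies serve only to supply states at which the
simulators are queried, we ask:
\begin{center}
\emph{Does representational transfer with generative access need a policy search at all?}
\end{center}
It does not. Our \textbf{main contributions} are the following.
\begin{itemize}[leftmargin=*,noitemsep]
\item \textbf{Coverage without policies:} We draw the required states from the model that
\textsc{RepTransfer} fits anyway. Pre-training becomes one forward pass, with no bonuses and
no planning. Its coverage follows from a one-paragraph induction.
\item \textbf{Mean-square transfer:} We bound the occupancy of every target policy pointwise
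by a multiple of the training distribution. This controls the second moment of the model
error, which lets the standard proof for LSVI-UCB go through.
\item \textbf{The full guarantee:} We obtain \eqref{eq:old-regret} under the original
assumptions, with explicit constants, and improve \eqref{eq:old-samples} by a factor of
$A^2d^4H^6$. Apart from textbook inequalities, we quote only the self-normalized bound and
the elliptical potential lemma from linear bandits.
\end{itemize}

The simplification is thus partly algorithmic: we prove the guarantee for
\textsc{RepTransfer} with EPS replaced by one line, and we do not analyze EPS. Our proof also
covers the original sampling scheme when exploratory policies are supplied
(Remark~\ref{rem:original}).

\subsection{Related Work}

\begin{table}[t]
\centering\small
\begin{tabular}{p{2.3cm}p{7.2cm}p{5.7cm}}
\toprule
 & \citet{agarwal2023} & This paper\\
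\midrule
Source coverage & Analyses of reward-free Rep-UCB and reward-free LSVI-UCB, simulation
lemmas, covariance concentration, comparison of learned and true bonuses
& One induction (Lemma~\ref{lem:coverage})\\[2pt]
Transfer & One-step-back inequality; first moment of the error
& Pointwise domination; second moment (Lemmas~\ref{lem:dom} and~\ref{lem:target})\\[2pt]
Deployment & Estimated signed transition model, a second self-normalized bound for the model
error, optimism with trajectory indicators
& Standard LSVI-UCB argument and a scalar Chernoff bound (Theorem~\ref{thm:lsvi})\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs. The assumptions are the same.}
\label{tab:compare}
\end{table}

\textbf{Transfer in low-rank MDPs.}
The closest work is \citet{agarwal2023}, which contains the only earlier proof of the theorem
that we know of; Table~\ref{tab:compare} compares it with ours. We take from it the setting,
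cross-sampling, the multi-task likelihood, and the idea of combining the fitted source models
with the true span coefficients. \citet{cheng2022} treat state-independent coefficients under
stronger coverage conditions. \citet{bose2024} study an offline version of the problem.
\citet{sam2024} study Tucker-rank models, with source sample complexity that depends on the
number of states.

\textbf{Spanners and coverage.}
Barycentric spanners are due to \citet{awerbuch2008}. \citet{golowich2022},
\citet{huang2023} and \citet{mhammedi2023} use spanners made of policies for exploration, and
our layer-by-layer induction follows this line of work. Our spanner is made of state-action
pairs, which never have to be reached. The conclusion of Lemma~\ref{lem:dom} is pushforward
concentrability \citep{xie2021}; see \citet{amortila2024} for its role in low-rank MDPs. An
implication of the same type, from feature coverage to reachability in proportion to
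$\|\mu^\star\|$, appears in the conference version of \citet{mhammedi2023}.
\citet{agarwal2020} sample from a fitted model in order to plan, and \citet{huang2026} build
exploration bonuses by comparing fitted transitions on nonnegative test functions. What we
add is that fitted transitions at a spanner can be fed directly to the simulators.

\textbf{Misspecified linear MDPs.}
Our deployment proof follows \citet{jin2020}, with the projection bound of
\citet{zanette2020}. Near-optimism on average under the optimal policy is the idea of
\citet{agarwal2023}. \citet{li2023} extend it to general function classes under moment
conditions on the error, and \citet{bose2024} use the root mean square error along the data.
We claim no new technique in this part, and include it in full for completeness.

\section{Preliminaries}

All tasks are episodic MDPs with steps $h\in[0:H-1]$, state space $\Scal$, an action set
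$\Acal$ of size $A$, and a common known initial distribution $d_0$. Transitions have densities
with respect to a fixed $\sigma$-finite measure on $\Scal$, and all functions are measurable.
The source tasks have transitions $P^\star_{k;h}$, $k\in[K]$. The target has transitions
$P^\star_{\targ;h}$ and known rewards $r_h\in[0,1]$. We write $x=(s,a)$. The law of $x_h$ under
a policy $\pi$ is $d^\pi_{k;h}$ in source task $k$ and $d^\pi_{\targ;h}$ in the target.

The agent first \emph{pre-trains} in the source tasks. It is then \emph{deployed} in the
target, where it plays policies $\pi^1,\dots,\pi^T$ online. With $V^\pi$ the expected total
target reward of $\pi$ and $V^\star=\sup_\pi V^\pi$, its regret is
$\mathrm{Regret}(T)=\sum_{t=1}^T(V^\star-V^{\pi^t})$.

For a kernel $P$, let $Pf(x)=\int P(s'|x)f(s')\,ds'$, and let $\rho P$ be the law of the next
state when $x\sim\rho$. For a state distribution $\sigma$, the distribution $\sigma\otimes\unif$
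appends a uniform action. An inequality between measures means that it holds on every set.

\begin{assum}[Common features]\label{ass:phi}
There are unknown maps $\phi^\star_h:\Scal\times\Acal\to\R^d$ with $\|\phi^\star_h(x)\|_2\le1$,
and $\mu^\star_{k;h}:\Scal\to\R^d$, such that
$P^\star_{k;h}(s'|x)=\phi^\star_h(x)^\top\mu^\star_{k;h}(s')$ for all $k\in[K]\cup\{\targ\}$.
\end{assum}

\begin{assum}[Point-wise linear span]\label{ass:span}
There are real functions $\alpha_{k;h}$ such that
$\mu^\star_{\targ;h}(s')=\sum_{k=1}^K\alpha_{k;h}(s')\mu^\star_{k;h}(s')$ for all $h$ and $s'$.
\end{assum}

Put $\amax=\max_{h,k}\|\alpha_{k;h}\|_\infty$ and $\abar=\max_h\sum_k\|\alpha_{k;h}\|_\infty$,
both assumed finite. The two assumptions give
\begin{equation}\label{eq:span}
P^\star_{\targ;h}(s'|x)=\sum_k\alpha_{k;h}(s')P^\star_{k;h}(s'|x),
\end{equation}
and integrating over $s'$ shows that $1\le\abar\le K\amax$.

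\begin{definition}[Feature coverage]
A distribution $\rho$ on $\Scal\times\Acal$ is \emph{$\lambda$-exploratory at step $h$} if
$\E_\rho[\phi^\star_h(\phi^\star_h)^\top]\succeq\lambda I$.
\end{definition}

\begin{definition}[Spanner \citep{awerbuch2008}]
Points $x_1,\dots,x_d$ are a \emph{spanner} of $\phi:\Scal\times\Acal\to\R^d$ if every
$\phi(x)$ equals $\sum_ic_i\phi(x_i)$ for some $c\in[-2,2]^d$.
\end{definition}

Every bounded $\phi$ has a spanner. In coordinates on the span of its range, choose a basis
from the range whose absolute determinant is at least half the supremum. Cramer's rule then
bounds the coefficients by $2$. If the basis has fewer than $d$ elements, add arbitrary points.

\section{Representational Transfer without Policy Search}

We use the access model of \citet{agarwal2023}.

\begin{assum}[Generative access]\label{ass:gen}
For any $k\in[K]$, step $h$ and pair $x\in\Scal\times\Acal$, one query returns an independent
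draw from $P^\star_{k;h}(\cdot|x)$.
\end{assum}

\subsection{The Algorithm}

The agent is given finite classes $\Phi$ and $\Upsilon_1,\dots,\Upsilon_K$. Let $|\Upsilon|\ge2$
bound the size of each $\Upsilon_k$. A \emph{candidate} is a tuple
$(\phi,\mu_1,\dots,\mu_K)$ from these classes for which every $\phi(x)^\top\mu_k(\cdot)$ is a
probability density.

\begin{algorithm}[ht]
\caption{One-pass \textsc{RepTransfer}}\label{alg:main}
\textsc{Pre-Training Phase.} \textbf{Input:} sample sizes $n,m$. Set $\rho_0=d_0\otimes\unif$.
\begin{algorithmic}[1]
\FOR{$h=0,\dots,H-1$}
\STATE For $j\in[K]$, let $\nu_{j;h}=(\rho_{h-1}P^\star_{j;h-1})\otimes\unif$ if $h\ge1$, and
$\nu_{j;0}=\rho_0$.
\STATE For $j,k\in[K]$, collect a dataset $\mathcal D_{jk}$ of $n_{jk}=n+m\mathbf 1\{j=k\}$
independent tuples $(x,s')$ with $x\sim\nu_{j;h}$ and $s'\sim P^\star_{k;h}(\cdot|x)$.
\STATE Let $(\wh\phi_h,\wh\mu_{1;h},\dots,\wh\mu_{K;h})$ be a candidate that maximizes
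$\sum_{j,k}\sum_{(x,s')\in\mathcal D_{jk}}\log\big(\phi(x)^\top\mu_k(s')\big)$.
Put $\wh P_{k;h}(s'|x)=\wh\phi_h(x)^\top\wh\mu_{k;h}(s')$.
\STATE\label{line:new} Take a spanner $x_1,\dots,x_d$ of $\wh\phi_h$ and set
$\rho_{h+1}=\big(\frac1{dK}\sum_{k=1}^K\sum_{i=1}^d\wh P_{k;h}(\cdot|x_i)\big)\otimes\unif$.
\ENDFOR
\end{algorithmic}
\textsc{Deployment Phase.} Run LSVI-UCB (Algorithm~\ref{alg:lsvi}) in the target for $T$
episodes, with features $\wh\phi_h$ and bonus scale $\beta$.
\end{algorithm}

Algorithm~\ref{alg:main} cross-samples as \textsc{RepTransfer} does: a tuple is produced by one
query to task $j$ followed by one query to task $k$. The new step is line~\ref{line:new}, which
supplies the starting points of these queries. They are drawn from a fitted model, so they need
not have been observed before; Assumption~\ref{ass:gen} allows this. The spanner can also be
computed from the data in polynomial time (Remark~\ref{rem:compute}).

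\subsection{Main Result}

The last two assumptions are also those of \citet{agarwal2023}.

\begin{assum}[Reachability]\label{ass:reach}
There is $\psi>0$ such that, for each $k\in[K]$ and each $h$, some policy $\pi$ makes
$d^\pi_{k;h}$ $\psi$-exploratory at step $h$. (Necessarily $\psi\le1$.)
\end{assum}

\begin{assum}[Realizability]\label{ass:real}
For all $h$ and $k\in[K]$, $\phi^\star_h\in\Phi$ and $\mu^\star_{k;h}\in\Upsilon_k$. Every
$\phi\in\Phi$ has $\|\phi(x)\|_2\le1$. Every $\mu\in\Upsilon_k$ has
$\|\int g(s)\mu(s)\,ds\|_2\le\sqrt d$ for all $g:\Scal\to[0,1]$.
\end{assum}

For $\delta\in(0,1)$, let $L=\log(4H|\Phi|/\delta)+K\log|\Upsilon|$ and
$\iota=\log(8dHT/\delta)$, and set
\begin{equation}\label{eq:params}
\lambda=\frac{\psi}{8dA},\qquad
n=\Big\lceil\frac{8A\amax^2TL}{\abar\lambda}\Big\rceil,\qquad
m=\Big\lceil\frac{8AL}{K\lambda\psi}\Big\rceil,\qquad
\beta=10\,\abar dH\sqrt\iota .
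\end{equation}

\begin{theorem}[Regret under generative source access]\label{thm:main}
Let Assumptions~\ref{ass:phi}, \ref{ass:span} and \ref{ass:gen}--\ref{ass:real} hold. With
probability at least $1-\delta$, Algorithm~\ref{alg:main} with parameters \eqref{eq:params}
satisfies
\begin{equation}\label{eq:regret}
\mathrm{Regret}(T)\le32\,\abar H^2d^{1.5}\sqrt{T\iota\log(1+T)} .
\end{equation}
It makes at most $2H(Kn+m)$ queries to each source task. Up to the rounding of $n$ and $m$,
this number is
\begin{equation}\label{eq:samples}
128\,A^2dHL\Big(\frac{K\amax^2T}{\abar\psi}+\frac1{K\psi^2}\Big)
\;\le\;256\,A^2\amax^3dHK^2T\psi^{-2}L .
\end{equation}
\end{theorem}

These bounds imply \eqref{eq:old-regret} and \eqref{eq:old-samples}. Sample sizes are rounded
in the original algorithm as well, and Remark~\ref{rem:round} shows that
\eqref{eq:old-samples} can be met for every $T$ with rounding taken into account. The original
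proof also spends $\widetilde O(A^9d^{16}H^{22}\psi^{-4}\log(|\Phi||\Upsilon|/\delta))$ episodes
on EPS, a term of lower order in $T$. Its counterpart here is the second term on the left of
\eqref{eq:samples}.

\subsection{Proof Sketch}

We state the steps here, under the hypotheses of Theorem~\ref{thm:main}. Complete proofs are in
Appendices~\ref{app:coverage}--\ref{app:main}.

Let $D_{k;h}(x)=\int\big(P^\star_{k;h}(s'|x)^{1/2}-\wh P_{k;h}(s'|x)^{1/2}\big)^2ds'$ be the
squared Hellinger error of the fit. The only probabilistic input to pre-training is the usual
likelihood bound: with probability at least $1-\delta/4$,
\begin{equation}\label{eq:mle}
\sum_{j,k}n_{jk}\,\E_{\nu_{j;h}}D_{k;h}\le2L\qquad\text{for all }h.
\end{equation}
To use it we must change measure. Because transition densities are nonnegative, spectral
coverage at one step gives pointwise coverage at the next.

\begin{lemma}[Domination]\label{lem:dom}
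Suppose that $h=0$, or that $\rho_{h-1}$ is $\lambda$-exploratory at step $h-1$. Then for every
policy $\pi$ and every $k\in[K]$,
\[
d^\pi_{k;h}\le\frac A\lambda\,\nu_{k;h}
\qquad\text{and}\qquad
d^\pi_{\targ;h}\le\frac{A\amax}\lambda\sum_j\nu_{j;h}.
\]
\end{lemma}

By the first inequality, the fit is accurate under the unknown policies of
Assumption~\ref{ass:reach}. Every fitted transition is in turn dominated by the fitted
transitions at the spanner, whether or not the fit is accurate at the spanner itself. So
$\rho_{h+1}$ inherits the coverage of those policies. We compare with $\psi$ afresh at each
step, and therefore no loss accumulates over the horizon.

\begin{lemma}[Source coverage]\label{lem:coverage}
On the event \eqref{eq:mle}, $\rho_h$ is $\lambda$-exploratory at step $h$ for every
$h\in[0:H-1]$.
\end{lemma}

The second inequality of Lemma~\ref{lem:dom} now carries \eqref{eq:mle} over to the target.

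\begin{lemma}[Target model error]\label{lem:target}
On the event \eqref{eq:mle}, for each $h$ there is a function
$e_h:\Scal\times\Acal\to[0,2\abar]$ such that
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\E_{d^\pi_{\targ;h}}[e_h^2]\le\abar^2/T$ for every policy $\pi$;
\item for every $f:\Scal\to[0,H]$ there is $\theta\in\R^d$ with $\|\theta\|_2\le2\abar H\sqrt d$
and $|P^\star_{\targ;h}f-\wh\phi_h^\top\theta|\le He_h$ everywhere.
\end{enumerate}
\end{lemma}

By (a), the squared errors at a given step, summed over the \emph{whole} deployment, have
expectation at most $\abar^2$. The usual confidence radius, scaled by $\abar$, absorbs them.

\begin{theorem}[LSVI-UCB under mean-square misspecification]\label{thm:lsvi}
Fix features with $\|\wh\phi_h\|_2\le1$ that satisfy the conclusion of Lemma~\ref{lem:target}.
Then Algorithm~\ref{alg:lsvi}, with $\beta$ as in \eqref{eq:params}, satisfies
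\eqref{eq:regret} with probability at least $1-3\delta/4$.
\end{theorem}

\section{Conclusion}

With generative access to the source tasks, representational transfer needs only maximum
likelihood, a spanner and a density comparison before the standard linear analysis takes over.
Our argument uses the freedom to query a simulator at states generated by a fitted model. It
therefore does not replace policy search when the source tasks are available only online, a
setting that \citet{agarwal2023} treat separately under stronger assumptions. We have not
determined whether the dependence on $A$ and $\psi$ in \eqref{eq:samples} is optimal.

\newpage
\appendix
\begin{center}\LARGE\textbf{Appendices}\end{center}

\section{Omitted Algorithm}

Let $\clip$ be the projection onto $[0,H]$, and let $\|z\|_M=(z^\top Mz)^{1/2}$.
Algorithm~\ref{alg:lsvi} is the deployment algorithm of \citet{agarwal2023}, with values
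truncated from below as well as from above.

\begin{algorithm}[H]
\caption{LSVI-UCB \citep{jin2020}}\label{alg:lsvi}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Set $V_{t,H}=0$.
\FOR{$h=H-1,\dots,0$}
\STATE $\Lambda_{t,h}=I+\sum_{\tau<t}z_{\tau,h}z_{\tau,h}^\top$,\quad
$w_{t,h}=\Lambda_{t,h}^{-1}\sum_{\tau<t}z_{\tau,h}V_{t,h+1}(s_{\tau,h+1})$,\quad
$b_{t,h}(x)=\|\wh\phi_h(x)\|_{\Lambda_{t,h}^{-1}}$.
\STATE $Q_{t,h}=\clip\big(r_h+\wh\phi_h^\top w_{t,h}+\beta b_{t,h}\big)$,\quad
$V_{t,h}(s)=\max_aQ_{t,h}(s,a)$.
\ENDFOR
\STATE Play a policy $\pi^t$ that is greedy for $Q_{t,\cdot}$. Record
$x_{t,h}=(s_{t,h},a_{t,h})$ and $z_{t,h}=\wh\phi_h(x_{t,h})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Coverage in the Source Tasks}\label{app:coverage}

For densities $p,q$ with $D=\int(\sqrt p-\sqrt q)^2$, and any $g:\Scal\to[0,1]$,
\begin{equation}\label{eq:hel}
\int\sqrt{pq}=1-\frac D2,\qquad
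\int pg\le2\int qg+2D,\qquad
\|p-q\|_1^2\le4D .
\end{equation}
The second relation follows from $p\le2q+2(\sqrt p-\sqrt q)^2$, and the third from
Cauchy--Schwarz.

\begin{proof}[Proof of \eqref{eq:mle}]
The argument is classical; see \citet{zhang2006} and \citet{agarwal2020}. Fix $h$ and condition
on the earlier steps, which determine the $\nu_{j;h}$. Fix a candidate, with squared Hellinger
errors $D_k$. Let $R$ be the square root of its likelihood ratio against the true model. By
independence and \eqref{eq:hel},
\[
\Pr(R\ge1)\le\E R=\prod_{j,k}\Big(1-\tfrac12\E_{\nu_{j;h}}D_k\Big)^{n_{jk}}
\le\exp\Big(-\tfrac12\sum_{j,k}n_{jk}\,\E_{\nu_{j;h}}D_k\Big).
\]
This is at most $e^{-L}$ if the candidate violates \eqref{eq:mle}. The maximizer has $R\ge1$,
because the true model is a candidate. A union bound over steps and candidates gives failure
probability at most $H|\Phi||\Upsilon|^Ke^{-L}=\delta/4$.
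\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
For $h=0$, both occupancies are at most $A\rho_0$, and $\lambda\le1\le K\amax$. Let $h\ge1$. Fix
$k$ and $s'$, and put $\mu=\mu^\star_{k;h-1}(s')$ and
$p(x)=P^\star_{k;h-1}(s'|x)=\phi^\star_{h-1}(x)^\top\mu$. Since $0\le p\le\|\mu\|_2$,
\[
\lambda\|\mu\|_2^2\le\E_{\rho_{h-1}}[p^2]\le\|\mu\|_2\,\E_{\rho_{h-1}}[p].
\]
Hence $p(x)\le\|\mu\|_2\le\lambda^{-1}\E_{\rho_{h-1}}[p]$ for every $x$. Together with
\eqref{eq:span}, this says
\[
P^\star_{k;h-1}(\cdot|x)\le\frac1\lambda\,\rho_{h-1}P^\star_{k;h-1},\qquad
P^\star_{\targ;h-1}(\cdot|x)\le\frac{\amax}\lambda\sum_j\rho_{h-1}P^\star_{j;h-1}.
\]
Average over the law of $x_{h-1}$, and use $\pi_h(a|s)\le A\cdot\unif(a)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coverage}]
Since $d^\pi_{k;0}\le A\rho_0$, Assumption~\ref{ass:reach} shows that $\rho_0$ is
$(\psi/A)$-exploratory. Suppose that the claim holds up to step $h\le H-2$. Fix a unit vector
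$v$ and let $g(s)=\max_a(v^\top\phi^\star_{h+1}(s,a))^2\in[0,1]$. The function $\wh P_{k;h}g$ is
nonnegative and linear in $\wh\phi_h$, so the spanner property gives
\begin{equation}\label{eq:spanner}
\wh P_{k;h}g(x)\le2\sum_{i=1}^d\wh P_{k;h}g(x_i)\qquad\text{for all }x.
\end{equation}
Let $\pi$ be the policy of Assumption~\ref{ass:reach} for task $k$ and step $h+1$. By
\eqref{eq:hel}, and then \eqref{eq:spanner} and Lemma~\ref{lem:dom},
\[
\psi\le\E_{d^\pi_{k;h}}\big[P^\star_{k;h}g\big]
\le\E_{d^\pi_{k;h}}\big[2\wh P_{k;h}g+2D_{k;h}\big]
\le4\sum_{i=1}^d\wh P_{k;h}g(x_i)+\frac{2A}\lambda\E_{\nu_{k;h}}D_{k;h}.
\]
Average over $k$, using the definition of $\rho_{h+1}$ and the terms $j=k$ of \eqref{eq:mle}:
\[
\psi\le4d\,\E_{\rho_{h+1}}[g(s)]+\frac{4AL}{\lambda Km}
\le4dA\,\E_{\rho_{h+1}}\big[(v^\top\phi^\star_{h+1})^2\big]+\frac\psi2 .
\]
Thus $\E_{\rho_{h+1}}[(v^\top\phi^\star_{h+1})^2]\ge\psi/(8dA)=\lambda$.
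\end{proof}

\section{Representation Transfer}

\begin{proof}[Proof of Lemma~\ref{lem:target}]
Fix $h$, put $c_k=\|\alpha_{k;h}\|_\infty$, and define
\[
e_h(x)=\sum_kc_k\big\|P^\star_{k;h}(\cdot|x)-\wh P_{k;h}(\cdot|x)\big\|_1\le2\abar,\qquad
\theta=\sum_k\int\alpha_{k;h}(s')f(s')\wh\mu_{k;h}(s')\,ds' .
\]
By \eqref{eq:span}, $|P^\star_{\targ;h}f-\wh\phi_h^\top\theta|\le He_h$.
Assumption~\ref{ass:real}, applied to the positive and negative parts of $\alpha_{k;h}f$, gives
$\|\theta\|_2\le\sum_k2c_kH\sqrt d\le2\abar H\sqrt d$. This proves (b).

Since $\sum_kc_k^2\le\amax\abar$, Cauchy--Schwarz and \eqref{eq:hel} give
$e_h^2\le4\amax\abar\sum_kD_{k;h}$. Lemma~\ref{lem:coverage} lets us apply Lemma~\ref{lem:dom}
to each $D_{k;h}$. With \eqref{eq:mle} we get
\[
\E_{d^\pi_{\targ;h}}[e_h^2]
\le\frac{4A\amax^2\abar}\lambda\sum_{j,k}\E_{\nu_{j;h}}D_{k;h}
\le\frac{8A\amax^2\abar L}{\lambda n}\le\frac{\abar^2}T.\qedhere
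\]
\end{proof}

\section{LSVI-UCB under Mean-Square Misspecification}

\subsection{Auxiliary facts}

Let $z_1,\dots,z_T\in\R^d$ have norm at most $1$, and let
$\Lambda_t=I+\sum_{\tau<t}z_\tau z_\tau^\top$. The first two facts are Theorem~1 and Lemma~11
of \citet{abbasi2011}, combined with $\det\Lambda_t\le(1+T)^d$.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item Let $z_\tau$ be predictable and $\xi_\tau$ adapted to a filtration, with $|\xi_\tau|\le H$
and conditional mean zero. With probability at least $1-\delta'$, for all $t\le T$,
\[
\Big\|\sum_{\tau<t}z_\tau\xi_\tau\Big\|^2_{\Lambda_t^{-1}}
\le H^2\big(d\log(1+T)+2\log(1/\delta')\big).
\]
\item $\sum_{t=1}^T\|z_t\|^2_{\Lambda_t^{-1}}\le2d\log(1+T)$.
\item For all real $u_\tau$,
$\|\sum_{\tau<t}z_\tau u_\tau\|^2_{\Lambda_t^{-1}}\le\sum_{\tau<t}u_\tau^2$. This holds because
$Z(I+Z^\top Z)^{-1}Z^\top\preceq I$ for the matrix $Z$ with rows $z_\tau^\top$.
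\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:lsvi}}

Write $P_h=P^\star_{\targ;h}$ and $B=\abar dH\sqrt\iota$, so that $\beta=10B$.

\paragraph{Model error along the data.}
Fix $h$ and let $Y_t=e_h(x_{t,h})^2/(4\abar^2)\in[0,1]$. By (a), its mean given the earlier
episodes is at most $1/(4T)$. Since $\exp(y)\le1+2y$ on $[0,1]$, we have
$\E\exp(\sum_tY_t)\le(1+\frac1{2T})^T\le2$. By Markov's inequality, with probability at least
$1-\delta/4$,
\begin{equation}\label{eq:sumsq}
\sum_{t=1}^Te_h(x_{t,h})^2\le4\abar^2\log(8H/\delta)\le4\abar^2\iota\qquad\text{for all }h.
\end{equation}

\paragraph{Noise.}
This is the covering argument of \citet{jin2020}. Let $\mathcal V_H=\{0\}$. For $h<H$, let
$\mathcal V_h$ consist of the functions
\[
s\mapsto\max_a\clip\big(r_h(s,a)+\wh\phi_h(s,a)^\top w+\|M\wh\phi_h(s,a)\|_2\big),
\qquad\|w\|_2+\|M\|_{\mathrm{op}}\le2\beta T .
\]
It contains every $V_{t,h}$, because $\|w_{t,h}\|_2\le HT$ and we may take
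$M=\beta\Lambda_{t,h}^{-1/2}$. The parameters range over a ball in a normed space of dimension
at most $2d^2$, and the parametrization is $1$-Lipschitz into the supremum norm. By the volume
bound, $\mathcal V_h$ has a $(1/T)$-net of size at most $(1+4\beta T^2)^{2d^2}$. Since
$1+4\beta T^2\le\abar\exp(3\iota)$, the logarithm of this size is at most $6\abar^2d^2\iota$.

Put $\xi_{\tau,h}(f)=f(s_{\tau,h+1})-P_hf(x_{\tau,h})$. Apply (F1) to every $h$ and every $f$ in
the net of $\mathcal V_{h+1}$, with total failure probability $\delta/4$. Its right side is then
at most $H^2(d\iota+2\iota+12\abar^2d^2\iota)\le(4B)^2$. Moving $f$ by $1/T$ moves each
$\xi_{\tau,h}(f)$ by at most $2/T$, and so by (F3) it moves the norm by at most $2\le2B$. Hence
\begin{equation}\label{eq:noise}
\Big\|\sum_{\tau<t}z_{\tau,h}\,\xi_{\tau,h}(V_{t,h+1})\Big\|_{\Lambda_{t,h}^{-1}}\le6B
\qquad\text{for all }t,h.
\end{equation}

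\paragraph{Confidence bound.}
Take $\theta$ from (b) with $f=V_{t,h+1}$. By the definition of $w_{t,h}$,
\[
\Lambda_{t,h}(w_{t,h}-\theta)=-\theta+\sum_{\tau<t}z_{\tau,h}\,\xi_{\tau,h}(f)
+\sum_{\tau<t}z_{\tau,h}\big(P_hf(x_{\tau,h})-z_{\tau,h}^\top\theta\big).
\]
In the $\Lambda_{t,h}^{-1}$-norm, the first term is at most $2B$ by (b), and the second is at
most $6B$ by \eqref{eq:noise}. The third is at most $2\abar H\sqrt\iota\le2B$ by (F3), (b) and
\eqref{eq:sumsq}. So $\|w_{t,h}-\theta\|_{\Lambda_{t,h}}\le\beta$, and Cauchy--Schwarz and (b)
give
\begin{equation}\label{eq:conf}
\big|\wh\phi_h^\top w_{t,h}-P_hV_{t,h+1}\big|\le\beta b_{t,h}+He_h\qquad\text{everywhere.}
\end{equation}

\paragraph{Regret.}
Let $\varepsilon=\abar H^2/\sqrt T$. By (a), every policy has
$\E_\pi\sum_hHe_h(x_h)\le\varepsilon$ in the target. Fix any policy $\pi$, and let $U_h$ be its
value function for the penalized rewards $r_h-He_h$, so that $U_H=0$ and $U_h\le H-h$. If
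$V_{t,h+1}\ge U_{h+1}$, then \eqref{eq:conf} gives
\[
Q_{t,h}\ge\min\{H,\;r_h-He_h+P_hU_{h+1}\}=r_h-He_h+P_hU_{h+1},
\]
and so $V_{t,h}\ge U_h$. By backward induction, $\E_{d_0}V_{t,0}\ge V^\pi-\varepsilon$. Since
$\pi$ was arbitrary, $\E_{d_0}V_{t,0}\ge V^\star-\varepsilon$.

In the other direction, \eqref{eq:conf} and $r_h+P_hV_{t,h+1}\ge0$ give
\[
Q_{t,h}-r_h-P_hV_{t,h+1}\le\min\{H,2\beta b_{t,h}\}+He_h .
\]
Sum over $h$ and take expectations under the greedy policy $\pi^t$. The left side telescopes to
$\E_{d_0}V_{t,0}-V^{\pi^t}$. With $X_t=\sum_h\min\{H,2\beta b_{t,h}(x_{t,h})\}\in[0,H^2]$, we
obtain
\[
\mathrm{Regret}(T)\le2T\varepsilon+\sum_{t=1}^T\E[X_t\mid\text{episodes before }t].
\]
By the Azuma--Hoeffding inequality, with probability at least $1-\delta/4$ the last sum is at
most $\sum_tX_t+H^2\sqrt{T\iota}$. By Cauchy--Schwarz and (F2),
$\sum_tX_t\le2\beta H\sqrt{2dT\log(1+T)}$. Outside three events of probability at most
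$\delta/4$ each, we therefore have
\[
\mathrm{Regret}(T)\le2\abar H^2\sqrt T+H^2\sqrt{T\iota}
+20\sqrt2\,\abar H^2d^{1.5}\sqrt{T\iota\log(1+T)},
\]
which implies \eqref{eq:regret}. \qed

\section{Proof of the Main Theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The event \eqref{eq:mle} has probability at least $1-\delta/4$, and on it
Lemma~\ref{lem:target} applies. Conditionally on pre-training, Theorem~\ref{thm:lsvi} then gives
\eqref{eq:regret} with probability at least $1-3\delta/4$.

At each step, a source task is queried at most $Kn+m$ times in the role of $j$, and $Kn+m$ times
in the role of $k$. Substituting \eqref{eq:params} gives the left side of \eqref{eq:samples}.
The inequality there holds because $\psi\le1$, and because $1\le\abar\le K\amax$ makes both
$K\amax^2/\abar$ and $1/K$ at most $K^2\amax^3$.
\end{proof}

The proof is now complete. The following remarks concern variants of the algorithm.

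\begin{remark}[Given exploratory policies]\label{rem:original}
Suppose that policies $\pi_k$ are supplied such that each $d^{\pi_k}_{k;h}$ is
$\lambda$-exploratory, for some $\lambda>0$. The original \textsc{RepTransfer} collects
$\mathcal D_{jk}$ with $d^{\pi_k}_{k;h-1}$ in place of $\rho_{h-1}$, so $\nu_{j;h}$ also depends
on $k$. The proof of \eqref{eq:mle} is unaffected, and the proof of Lemma~\ref{lem:target} uses
Lemma~\ref{lem:dom} for one $k$ at a time. Hence \eqref{eq:regret} holds for that scheme too,
with $m=0$ and $n=\lceil8A\amax^2TL/(\abar\lambda)\rceil$.
\end{remark}

\begin{remark}[Computation]\label{rem:compute}
It is enough to take a spanner of $Km$ observed inputs, $m$ from each $\mathcal D_{kk}$. This
can be done in polynomial time \citep{awerbuch2008}. Let $G$ be the set of $x$ whose features
these $d$ points span with coefficients in $[-2,2]$. We bound the mass outside $G$ by sample
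compression \citep{littlestone1986}. Fix $\phi\in\Phi$ and $d$ indices, and condition on the
inputs with those indices. All the other inputs lie in the corresponding set $G$ with
probability at most $\exp(d-m\sum_k\nu_{k;h}(G^c))$. By a union bound over the
$H|\Phi|(Km)^d$ choices, with probability at least $1-\delta/4$,
\[
m\sum_k\nu_{k;h}(G^c)\le L+d\log(eKm)\qquad\text{for all }h.
\]
Inequality \eqref{eq:spanner} gains the term $\mathbf 1\{x\notin G\}$. In the proof of
Lemma~\ref{lem:coverage}, this replaces the bound $2L$ by $3L+d\log(eKm)$, so it suffices to
multiply $m$ by $\widetilde O(d)$. After rescaling $\delta$, the bounds \eqref{eq:old-regret}
and \eqref{eq:old-samples} still hold. The algorithm then needs $H$ likelihood maximizations,
samples from the fitted models (which EPS also uses), and polynomial additional time.
\end{remark}

\begin{remark}[Rounding]\label{rem:round}
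Rounding $n$ and $m$ adds at most $4HK$ queries per task. Since $\amax\ge1/K$, the expression in
\eqref{eq:old-samples} is at least $HT\log2$, so it absorbs this cost when $T\ge K$. For $T<K$
the original algorithm has a cost of the same order, as it draws at least one tuple for each
pair of tasks and each step. To remove the cost, drop the ceilings in \eqref{eq:params} and let
$|\mathcal D_{jk}|$ be Poisson with mean $n_{jk}$. In the proof of \eqref{eq:mle}, $\E R$ then
equals the exponential that was used to bound it. The number of tuples involving a given task is
Poisson with mean at most $N=2H(Kn+m)$. With probability at least $1-\delta$, it is at most
$2N+\log(K/\delta)$ for all tasks. We may assume $\log(1/\delta)\le T$, since otherwise
\eqref{eq:regret} holds trivially without pre-training. After rescaling $\delta$, this variant
meets \eqref{eq:old-samples} for every $T\ge1$.
\end{remark}

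\end{document}
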